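\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TV}{\mathrm{TV}}

\title{Removing L\'evy jumps of infinite variation:\\ the Le Cam boundary for exogenous H\"older volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncation methods for volatility lose their $\sqrt n$ rate when the jumps have infinite variation, and the known corrections are designed for one estimator at a time. We ask when such jumps can be removed from the data themselves, so that the result is close in total variation to a sample from the continuous model. We consider $n$ equidistant observations on $[0,1]$, an unknown deterministic $H$-H\"older volatility bounded away from zero, and an independent jump part with independent increments and activity index $\alpha\in(0,2)$. Put $\alpha^*(H)=\min\{4H,\,2-1/(2H+1)\}$. If the law of the jump part is known and $\alpha<\alpha^*(H)$, the experiments with and without jumps are asymptotically equivalent. If $\alpha>\alpha^*(H)$ and the small jumps satisfy a stable-like lower bound, their Le Cam distance tends to one. Below the boundary, a data-driven procedure removes stable-like jumps with unknown index, unknown constant scale parameters and an unknown remainder of activity $\alpha/2$, given $H$ and a compact range for $\alpha$. Removal extends to random volatility independent of the driving noise; Brownian regularity then allows every $\alpha<3/2$. Leverage and the critical case $\alpha=\alpha^*(H)$ are not treated.

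\medskip\noindent\emph{Keywords:} Asymptotic equivalence; high-frequency data; jumps of infinite variation; rough volatility.
\end{abstract}

\section{Introduction}

Much of the inference on the volatility of a discretely observed semimartingale rests on one idea: after the large increments have been discarded, the remaining data may be treated as if the process were continuous. For the truncated realized variation (TRV) the idea is correct when the jump activity index $\alpha$ is below one, and the estimator then obeys the same central limit theorem as the realized variance of the continuous part \citep{jacod08,mancini09}. \citet{bfh23} extended this to thresholds computed from the data by a fixed-point iteration, including thresholds that follow the local volatility. Their proof compares TRV with an oracle that knows which increments contain large jumps. They also showed that for $\alpha\in(1,2)$ the normalized error of their estimators diverges, and they left data-driven corrections for that range to future work.

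For $\alpha>1$ some knowledge of the jumps is indispensable. Over bounded nonparametric classes of L\'evy processes of such activity, no estimator of the integrated volatility has rate $\sqrt n$ \citep{jr14}. When the small jumps resemble those of a stable process, the bias can be estimated and subtracted. This has been done for the integrated volatility by \citet{jt14}, \citet{mies20} and \citet{bfh24}, and for the spot volatility by \citet{bfz25}. Each new target has required its own expansion of the bias and its own limit theorem.

There is reason to hope for a general principle. If the volatility is constant and the law of the L\'evy jumps is known, the Fisher information for the volatility is asymptotically the same as without jumps \citep{as04,asj08}. In this paper we ask whether the analogous statement holds for an unknown volatility \emph{function} and for all inference problems at once. That is, can one transform the observed increments, without knowing the volatility, into a sample whose law is close in total variation to that of the jump-free increments? If so, every estimator, test, confidence band and data-driven tuning rule for the continuous model can be applied to the transformed sample with no new theory.

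We answer this question for volatility that is $H$-H\"older, bounded away from zero and exogenous, and for jumps with independent increments. The answer is governed by
\begin{equation}\label{e:boundary}
\alpha^*(H)=\min\Big\{4H,\ 2-\frac1{2H+1}\Big\}.
\end{equation}
Jumps of known law can be removed when $\alpha<\alpha^*(H)$. When $\alpha>\alpha^*(H)$ and the small jumps satisfy a stable-like lower bound, every transformation fails, with worst-case total variation error tending to one (Theorem \ref{t:known}). For stable-like jumps with constant scale parameters, the same boundary is attained without knowledge of their law (Theorem \ref{t:unknown}). In particular, the value $\alpha=1$ plays no special role in this problem. Some jumps of infinite variation can be removed as soon as $H>1/4$. Moreover $\alpha^*(1/2)=3/2$, and $\alpha^*(H)\to2$ as $H\to\infty$, in agreement with the parametric result.

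Our transformation starts from a randomized local threshold, which yields exactly Gaussian increments if a pilot estimate of the volatility is exact. The pilot is not exact, and its error distorts the tails of the output. For $H\le1/2$ the resulting bound is of no use beyond $\alpha=1$. The main new step is a reversible Markov move between concentric spheres. It cancels the distortion to first order, although neither the size nor the sign of the pilot error is known.

The closest earlier result that we know of is due to \citet{mariucci15}, who filtered out compound Poisson jumps by a Markov kernel in a model with unknown drift and known volatility. Asymptotic equivalence in nonparametric problems goes back to \citet{bl96} and \citet{nussbaum96}, and was established for volatility under microstructure noise by \citet{reiss11}. We borrow Nussbaum's device of treating two halves of the sample in turn. Rejection sampling as a reduction between statistical models appears, for instance, in \citet{bbh18}. Our lower bounds compare additive losses in product experiments, as do \citet{rsh19} and \citet{aghsv22}, and the second of them is a version of the problem of additional observations of \citet{lecam74}. Several of the debiasing results cited above allow leverage and random jump scales, so they are not contained in ours.

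Section \ref{s:frame} describes the model and the transformation, and Section \ref{s:main} states the results. Appendix \ref{a:proofs} contains their proofs and Appendix \ref{a:aux} the auxiliary lemmas.

\section{Framework and setting}\label{s:frame}

We observe, at the times $i/n$, $i=0,\dots,n$, the process
\begin{equation}\label{e:model}
X_t=\int_0^t\sigma_s\,dW_s+Y_t,\qquad 0\le t\le1 .
\end{equation}
Here $W$ is a Brownian motion. The process $Y$ is independent of $W$ and has independent increments, with deterministic characteristics $(b_t,0,\nu_t)$ relative to the truncation function $x\one_{\{|x|\le1\}}$. Thus $Y$ contains the drift as well as the jumps.

Fix $H>0$ and $A\ge2$, and let $m_H$ be the largest integer strictly below $H$. We write $\Sigma(H,A)$ for the set of positive functions $\sigma$ such that $c=\sigma^2$ satisfies
\[
c\ge 1/A,\qquad \max_{0\le m\le m_H}\|c^{(m)}\|_\infty\le A,\qquad |c^{(m_H)}(t)-c^{(m_H)}(s)|\le A|t-s|^{H-m_H}.
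\]
The volatility is deterministic except in Corollary \ref{c:transfer}. The following conditions bound the activity of the jumps from above and from below.

\begin{assumption}\label{as:jumps}
Let $\alpha\in(0,2)$.
\begin{enumerate}
\item[(i)] For all $t$, $|b_t|\le A$ and $\nu_t(\{|x|>y\})\le Ay^{-\alpha}$ for $0<y\le1$.
\item[(ii)] For all $t$, $\nu_t(dx)\ge A^{-1}x^{-1-\alpha}dx$ on $(0,1/A)$; or this holds for $-Y$.
\end{enumerate}
\end{assumption}

For $A$ large enough, both parts hold for stable and tempered stable processes of index $\alpha$, including one-sided ones. Part (i) requires neither symmetry nor a L\'evy density.

The normalized increments are independent and have the form
\[
x_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})=z_i+j_i,\qquad z_i\sim\mathcal N(0,c_i),\qquad c_i=n\int_{(i-1)/n}^{i/n}\sigma_s^2\,ds,
\]
where $j_i=\sqrt n\,(Y_{i/n}-Y_{(i-1)/n})$. Let $P_{\sigma,Y}$ be the law of $(x_i)_{i\le n}$, so that $P_{\sigma,0}=\bigotimes_i\mathcal N(0,c_i)$. With $\|P-Q\|_\TV=\sup_B|P(B)-Q(B)|$, define
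\begin{equation}\label{e:def}
\mathfrak d_n(Y)=\inf_{\mathsf M}\ \sup_{\sigma\in\Sigma(H,A)}\|P_{\sigma,Y}\mathsf M-P_{\sigma,0}\|_\TV ,
\end{equation}
where $\mathsf M$ runs over the Markov kernels on $\bR^n$. One passes exactly from $P_{\sigma,0}$ to $P_{\sigma,Y}$ by adding simulated increments of $Y$. Hence $\mathfrak d_n(Y)$ is the Le Cam distance between the two experiments indexed by $\sigma$.

We now describe the transformation. Its inputs are $H$, an exponent $\bar\alpha\in(0,2)$, and symmetric probability measures $\Lambda_1,\dots,\Lambda_n$, called the \emph{working laws}. These stand for the laws of the $j_i$ multiplied by independent random signs. Throughout,
\[
\ell=\log n,\qquad \epsilon=n^{\bar\alpha/2-1}.
\]
First multiply each $x_i$ by an independent uniform sign. Then cut the odd indices, and separately the even indices, into blocks of consecutive elements with lengths $k\in[\ell^6,3\ell^6]$. Each odd block is treated as follows, with independent randomization.

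\begin{enumerate}
\item \emph{Pilot.} Let $i_0$ be the first index of the block. Take the $\lceil n^{2H/(2H+1)}\rceil$ indices of the opposite parity nearest to $i_0$. Fit a polynomial in $i$ of degree $m_H$, by least squares, to the corresponding values $\cos(x_i)/\int\cos(j)\,\Lambda_i(dj)$. Define $\widehat c$ by equating $e^{-\widehat c/2}$ with the fitted value at $i_0$. Divide the observations of the block by $\widehat c^{1/2}$, rescale their working laws in the same way, and relabel the indices as $1,\dots,k$.

\item \emph{Random thresholding.} With $V=V(y,j)=yj-j^2/2$, put
\begin{equation}\label{e:w}
w_i(y)=\one_{\{|y|\le\ell\}}\frac{\int e^{-j^2/2}\Lambda_i(dj)}{\int e^{V}\Lambda_i(dj)},\qquad r_i(y)=-w_i(y)\int Ve^{V}\Lambda_i(dj).
\end{equation}
Symmetry of $\Lambda_i$ gives $w_i\le1$. If the $i$th observation equals $y$, keep it with probability $w_i(y)$. Otherwise replace it by a standard normal variable.

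\item \emph{Exchange between spheres.} For $y\in\bR^k$ let $t=t(y)=|y|^2/2$. Let $U_s$ be the uniform law on the sphere $\{t=s\}$ and $g$ the Gamma$(k/2,1)$ density. Set
\[
\mathcal T=\{\|y\|_\infty\le\ell,\ |t-k/2|\le\ell^4\},\qquad R(y)=\one_{\mathcal T}(y)\sum_{i=1}^kr_i(y_i),\qquad a=\frac{|R|}{1+|R|}.
\]
Define two positive kernels by their action on functions $\varphi$:
\begin{equation}\label{e:J}
\mathsf J\varphi(y)=a(y)\,U_{t-\sgn R(y)}(\varphi),\qquad
\mathsf J^*\varphi(y)=\sum_{\pm}\frac{g(t\pm1)}{g(t)}\,U_{t\pm1}\big(a\one_{\{\pm R>0\}}\varphi\big),
\end{equation}
where a term with $t-1\le0$ is zero. With $a^*=\mathsf J^*1$, move the block according to
\begin{equation}\label{e:E}
\mathsf E\varphi=(1-a-a^*)\varphi+\mathsf J\varphi+\mathsf J^*\varphi .
\end{equation}

\item \emph{Rotation.} Let $\mathcal A=\{\|y\|_\infty^2>2\log(1/\epsilon)\}$. From the current point $y$ draw $y'\sim U_{t(y)}$, and move to $y'$ if at least one of $y,y'$ lies in $\mathcal A$. Call this kernel $\mathsf S$. Finally multiply the block by $\widehat c^{1/2}$.
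\end{enumerate}
The even blocks are then treated in the same way. Their pilots are computed from the \emph{transformed} odd observations, whose working laws are now taken to be the point mass at zero. If a step is undefined, or if $a+a^*\le1$ fails, the block is left unchanged. The transformation does not depend on $A$.

We use the following notation.
\begin{itemize}
\item $\phi_v$ is the $\mathcal N(0,v)$ density, and $\phi=\phi_1$.
\item $\bar H=\min\{H,2H/(2H+1)\}$, $\delta=n^{-\bar H}$ and $\eta=n^{-H/(2H+1)}$. Note that $\eta^2\le\delta\le\eta$ and $n^{-(H\wedge1)}\le\delta$.
\item $K$ is a positive constant that may change from line to line and depends only on the constants defining the classes and the procedure. We write $u\asymp v$ if $K^{-1}v\le u\le Kv$, and $u=\tO(v)$ if $|u|\le\ell^Kv$. All bounds are asserted for large $n$.
\item A quantity is \emph{negligible} if it is $O(e^{-\ell^2/K})$.
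\end{itemize}

\section{Main results}\label{s:main}

\subsection{Jumps of known law}

Our first result locates the boundary.

\begin{theorem}\label{t:known}
Let $H>0$, $A\ge2$ and $\alpha\in(0,2)$.
\begin{enumerate}
\item[(i)] Uniformly over all $Y$ satisfying Assumption \ref{as:jumps}(i),
\begin{equation}\label{e:rate}
\mathfrak d_n(Y)=\tO\Big(n^{\frac\alpha4-\bar H}+n^{\frac\alpha2-1+\frac1{4H+2}}\Big).
\end{equation}
In particular, $\mathfrak d_n(Y)\to0$ if $\alpha<\alpha^*(H)$.
\item[(ii)] If $Y$ satisfies Assumption \ref{as:jumps}(ii) and $\alpha>\alpha^*(H)$, then $\mathfrak d_n(Y)\to1$.
\end{enumerate}
\end{theorem}

Part (ii) holds for each fixed $Y$, with its law known to the statistician. It does not rely on a least favorable sequence of jump measures.

\begin{remark}
The two terms of \eqref{e:boundary} cross at $H=1/\sqrt8$, $\alpha=\sqrt2$, and they have different origins. Up to logarithms, $n^{\alpha/2}$ increments contain a jump at least as large as the Brownian increment. These increments hide an equal number of extreme Gaussian increments. Each of the latter carries information of order $n^{-2H}$ about oscillations of $\sigma$ at the sampling scale, which leads to the condition $\alpha<4H$. In addition, a fraction $n^{\alpha/2-1}$ of the sample is in effect lost. This raises the risk in each of the $n^{1/(2H+1)}$ directions in which $\sigma$ can be resolved, and the total increase becomes detectable when $\alpha>2-1/(2H+1)$. The proof of this second obstruction applies even to an oracle that is told which increments are lost and sees the others free of jumps.
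\end{remark}

\begin{remark}
Without Step 3, our estimates give only the range $\alpha<4H/(2H+1)$. For $H\le1/2$ that range contains no index above one. Step 4 is needed only when the working laws are inexact, as they are in the next subsection.
\end{remark}

\subsection{Stable-like jumps of unknown law}

For $\vartheta=(\alpha,\gamma_+,\gamma_-)$ with $\gamma_\pm\ge0$, let
\[
\nu^\vartheta(dx)=\big(\gamma_+\one_{\{x>0\}}+\gamma_-\one_{\{x<0\}}\big)|x|^{-1-\alpha}dx .
\]
Fix $0<\alpha_0\le\alpha_1<\alpha^*(H)$.

\begin{assumption}\label{as:stable}
There is a $\vartheta$ with $\alpha\in[\alpha_0,\alpha_1]$ and $1/A\le\gamma_++\gamma_-\le A$ such that, for all $t$,
\[
|b_t|\le A,\qquad |\nu_t-\nu^\vartheta|(\{|x|>y\})\le Ay^{-\alpha/2},\quad 0<y\le1 .
\]
\end{assumption}

This covers CGMY processes with index in $[\alpha_0,\alpha_1]$. One may add to them a bounded drift and an inhomogeneous compound Poisson process with bounded intensity and arbitrary jump sizes.

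Choose $\bar\alpha\in(\alpha_1,\alpha^*(H))$, and put $\varsigma=\min\{\alpha_0,\bar\alpha-\alpha_1\}/13$, $u=n^\varsigma$ and $M=\lceil1/\varsigma\rceil$. Fix a nonzero smooth $f\ge0$ supported in $[1,2]$, and let $I(\beta)=\int f(y)y^{-1-\beta}dy$. The working laws are obtained from the data, before the signs are randomized, as follows.

\begin{enumerate}
\item[(a)] For $l\ge0$ let $N_l^\pm=\sum_if(\pm x_i/(2^lu))$ and $N_l=N^+_l+N_l^-$. Define
\[
\Pi_\beta(z)=\prod_{\substack{p\ge1,\ q\ge0\\2\le p+q\le M}}\big(z-2^{-p\beta-2q}\big)=\sum_l\pi_l(\beta)z^l,\qquad
\Phi_n(\beta)=\log_2\frac{\sum_l\pi_l(\beta)N_l}{\sum_l\pi_l(\beta)N_{l+1}} .
\]
Starting from $\log_2(N_0/N_1)$, iterate $\Phi_n$ exactly $\lceil\ell\rceil$ times and call the result $\widehat\alpha$. Set
\[
\widehat\gamma_\pm=\frac{\sum_l\pi_l(\widehat\alpha)N_l^\pm}{\Pi_{\widehat\alpha}(2^{-\widehat\alpha})\,I(\widehat\alpha)\,n^{\widehat\alpha/2}u^{-\widehat\alpha}},\qquad \widehat\vartheta=(\widehat\alpha,\widehat\gamma_+,\widehat\gamma_-).
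\]
\item[(b)] Draw $\zeta=(\zeta_0,\dots,\zeta_3)$ uniformly from $[0,1]^4$. Round $\widehat\alpha$ up to the grid $\ell^{-1}(\mathbb Z+\zeta_0)$, obtaining $\check\alpha$. For $i=1,2,3$, round the $i$th coordinate of $\widehat\vartheta$ up to the grid $n^{-\check\alpha/4+3\varsigma}(\mathbb Z+\zeta_i)$. Denote the result by $[\widehat\vartheta]_\zeta$.
\item[(c)] Let $L$ be the L\'evy process with characteristics $(0,0,\nu^{[\widehat\vartheta]_\zeta})$. Take every $\Lambda_i$ to be the law of $\sqrt nL_{1/n}$ multiplied by a random sign, and run the transformation of Section \ref{s:frame}.
\end{enumerate}
If one of these steps is undefined, the data are returned unchanged. We denote the resulting kernel by $\widehat{\mathsf M}_n$. The starting value in (a) is a smoothed form of the estimator of \citet{asj09}. Cancelling its bias by combining several scales is in the spirit of \citet{jt14} and \citet{bull16}, and the discretization in (b) adapts a classical device of Le Cam.

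\begin{theorem}\label{t:unknown}
Let $H>0$ and $0<\alpha_0\le\alpha_1<\alpha^*(H)$. For every $A\ge2$,
\[
\sup_{\sigma\in\Sigma(H,A)}\ \sup_Y\ \|P_{\sigma,Y}\widehat{\mathsf M}_n-P_{\sigma,0}\|_\TV\longrightarrow0,
\]
where the second supremum is over all $Y$ satisfying Assumption \ref{as:stable}.
\end{theorem}

By Theorem \ref{t:known}(ii), no sequence of kernels has this property if $\alpha_1\in(\alpha^*(H),2)$. Estimating the jump law therefore does not move the boundary.

\begin{corollary}\label{c:transfer}
Let $Y$ satisfy Assumption \ref{as:stable}. Let $\sigma$ be a random function, independent of $(W,Y)$, whose paths lie almost surely in $\bigcup_A\Sigma(H,A)$. If $\widetilde x$ is the output of $\widehat{\mathsf M}_n$, then the total variation distance between the laws of $(\sigma,\widetilde x)$ and $(\sigma,(z_i)_{i\le n})$ tends to zero.
\end{corollary}

Consequently, for any measurable maps $T_n$, a limit in law of $T_n(\sigma,(z_i))$ is also the limit of $T_n(\sigma,\widetilde x)$. The maps need not be continuous and may involve arbitrary data-driven tuning. The simplest example is the feasible efficient central limit theorem
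\[
\frac{\sqrt n\big(n^{-1}\sum_i\widetilde x_i^2-\int_0^1\sigma_s^2ds\big)}{\big(\frac2{3n}\sum_i\widetilde x_i^4\big)^{1/2}}\ \overset{\mathcal D}{\longrightarrow}\ \mathcal N(0,1).
\]
A positive continuous It\^o process with locally bounded coefficients is H\"older of every order below $1/2$. For such a volatility, independent of $(W,Y)$, the corollary applies with any $\alpha_1<3/2$.

\begin{remark}
We do not settle the case $\alpha=\alpha^*(H)$, and we do not claim that the rate \eqref{e:rate} is exact. Leverage and an unknown time-varying scale of the leading stable part are outside our results. The transformation uses $H$, and its block length was chosen to keep the proofs short. We make no claim about its performance in finite samples.
\end{remark}

\appendix
\section{Proofs}\label{a:proofs}

For finite measures let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathsf h$ is a metric, and $\mathsf h^2(P,Q)$ is at most the mass of $|P-Q|$. For probability measures, $\|P-Q\|_\TV\le\mathsf h(P,Q)$ and $\mathsf h^2$ is subadditive over products. Both positive results will follow from the next proposition, which allows the working laws to be slightly wrong.

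\begin{proposition}\label{p:key}
Let $\sigma\in\Sigma(H,A)$, let the working laws satisfy $\int(j^2\wedge1)\Lambda_i(dj)\le K\epsilon$, and put $q_i=\phi_{c_i}*\Lambda_i$. Suppose that, after the signs are randomized, the observations are independent with densities $q_i+D_i$, where
\begin{equation}\label{e:miss}
\|D_i\|_1+\|D_i\|_\infty\le\omega\le\eta,\qquad |D_i|\le\ell^{-6}q_i\ \text{ on }[-\ell^2,\ell^2].
\end{equation}
Then the total variation distance between the law of the output and $P_{\sigma,0}$ is
\begin{equation}\label{e:key}
\tO\Big(\sqrt{n\,(\epsilon\delta^2+\epsilon^2\eta^2+\omega^2/\epsilon)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We first treat one block, with a deterministic pilot satisfying $|\widehat c-c_{i_0}|\le K\ell\eta$. In the units and labels of Step 1, the target law is $P=\bigotimes_{i\le k}\mathcal N(0,(1-\theta_i)^{-1})$, where $\theta_i=1-\widehat c/c_i$. With $\theta=\theta_1$, the H\"older condition gives
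\begin{equation}\label{e:theta}
\theta_i=\tO(\eta),\qquad \theta_i-\theta=\tO(\delta).
\end{equation}
Let $G=\mathcal N(0,I_k)$, let $\mathcal B=\{|t-k/2|\le\ell^4+1\}$, and put $p=\one_{\mathcal B}\,dP/dG$. Since $\log(dP/dG)=\frac12\sum_i\{\log(1-\theta_i)+\theta_iy_i^2\}$ and $\eta^2\le\delta$,
\begin{equation}\label{e:p}
p=1+\theta(t-k/2)+\tO(\delta)=1+\tO(\eta)\quad\text{on }\mathcal B .
\end{equation}
Gaussian tail bounds and Bernstein's inequality show that $P(\mathcal T^c)$ is negligible.

Under $U_s$, each coordinate has density
\[
\frac{\Gamma(k/2)}{\Gamma((k-1)/2)\sqrt{2\pi s}}\Big(1-\frac{y^2}{2s}\Big)_+^{(k-3)/2}.
\]
For the spheres contained in $\mathcal B$ the prefactor is bounded and $(k-3)/(2s)\ge1-K\ell^{-2}$. The density is therefore at most
\begin{equation}\label{e:sphere}
K\exp\{-(1-K\ell^{-2})y^2/2\},\quad\text{which is at most }K\phi(y)\text{ for }|y|\le\ell .
\end{equation}
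For functions supported in $\mathcal B$ we write $\|\varphi\|_*=\sup_sU_s(|\varphi|)$. The norm of $L^2(G)$ is denoted by $\|\cdot\|_G$.

\medskip\noindent\emph{The law after Step 2.} Call this law $Q$. Put $\rho_i=(1-w_i+\epsilon)\one_{[-\ell,\ell]}$ and $\rho(y)=\one_{\mathcal T}(y)\sum_i\rho_i(y_i)$. Lemma \ref{l:one} and \eqref{e:sphere} give
\begin{equation}\label{e:rho}
a\le|R|=\tO(\rho),\qquad \rho\le2k,\qquad \|\rho\|_*=\tO(\epsilon),\qquad \|\rho\|_G^2=\tO(\epsilon).
\end{equation}
By the same lemma, on $[-\ell,\ell]^k$ we have $dQ/dP=\prod_i(1+\beta_i+e_i)$, where
\[
\beta_i=\theta_ir_i+\tO(\eta^2\rho_i+\epsilon\eta)=\tO(\eta\rho_i),\qquad |e_i|\le K\min\{\ell^{-6},\ \omega/\phi(y_i)\}.
\]
As $k\le3\ell^6$, the product is bounded by $K$. Outside $[-\ell,\ell]$ each coordinate has density at most $\phi$. Hence $Q(\mathcal T^c)$ is negligible.

The product differs from $\prod_i(1+\beta_i)$ by at most $K\sum_i|e_i|$. On $\mathcal T$, \eqref{e:theta} and $\rho^2\le2k\rho$ give
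\[
\prod_i(1+\beta_i)=1+\theta R+\tO(\delta\rho+\epsilon\eta).
\]
We multiply by $p$ and use $(p-1)\theta R=\tO(\delta\rho)$. It follows that, up to a signed measure of negligible mass, $Q$ equals $\varphi\,G$, where
\begin{equation}\label{e:phi}
\varphi=p+\theta R+\xi+e\ge0,\qquad \xi=\tO(\delta\rho+\epsilon\eta),\qquad |e|\le K\omega\sum_i\frac1{\phi(y_i)},
\end{equation}
and $\xi$ and $e$ vanish outside $\mathcal T$. By \eqref{e:sphere}, $\|e\|_*=\tO(\omega)$.

\medskip\noindent\emph{The effect of Step 3.} Since $G=\int U_s\,g(s)\,ds$, a shift of the variable $s$ by $\pm1$ shows that $\mathsf J^*$ is the adjoint of $\mathsf J$ in $L^2(G)$. For any $\psi$, both $\mathsf J\psi$ and $\mathsf J^*\psi$ vanish outside $\mathcal B$ and depend only on the restriction of $\psi$ to $\mathcal B$. On $\mathcal B$,
\[
g(t\pm1)/g(t)=(1\pm1/t)^{k/2-1}e^{\mp1}\le K.
\]
Thus, for $\psi$ supported in $\mathcal B$,
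\begin{equation}\label{e:Jbound}
|\mathsf J\psi|+|\mathsf J^*\psi|\le K\|\psi\|_*,\qquad a^*\le K\|a\|_*=\tO(\epsilon).
\end{equation}
Also $1-a=(1+|R|)^{-1}\ge\ell^{-K}$, so $a+a^*\le1$. Therefore $\mathsf E$ is a Markov kernel that is self-adjoint in $L^2(G)$. It maps the measure $\varphi\,G$ to $(\mathsf E\varphi)G$, and it is a contraction of $L^2(G)$.

By \eqref{e:p} and \eqref{e:Jbound}, on $\mathcal B$,
\begin{align*}
\mathsf Jp-ap&=-\theta a\sgn R+\tO(\delta a),\\
\mathsf J^*p-a^*p&=\tO(a^*\eta)=\tO(\epsilon\eta),\\
\mathsf E(\theta R)&=\theta(1-a)R+\tO(\epsilon\eta).
\end{align*}
The definition of $a$ gives $(1-a)R=a\sgn R$. The two leading terms therefore cancel, whatever the value of $\theta$, and
\begin{equation}\label{e:cancel}
\mathsf E(p+\theta R)-p=\tO(\delta\rho+\epsilon\eta).
\end{equation}
Combining \eqref{e:rho}--\eqref{e:cancel} with $\|\mathsf E\xi\|_G\le\|\xi\|_G$, we obtain $\mathsf E\varphi=p+\xi'+e'$, where $e'=\mathsf Ee$ and
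\begin{equation}\label{e:after3}
\|\xi'\|_G^2=\tO(\epsilon\delta^2+\epsilon^2\eta^2),\qquad |e'|\le|e|+\tO(\omega).
\end{equation}
All these functions are supported in $\mathcal B$.

\medskip\noindent\emph{The effect of Step 4.} The acceptance rule is symmetric in $y$ and $y'$, so $\mathsf S$ is also self-adjoint in $L^2(G)$. It preserves each sphere, and
\[
\mathsf S\psi=U_t(\psi)\ \text{ on }\mathcal A,\qquad \mathsf S\psi=(1-U_t(\mathcal A))\psi+U_t(\psi\one_{\mathcal A})\ \text{ on }\mathcal A^c .
\]
By \eqref{e:sphere}, $U_t(\mathcal A)=\tO(\epsilon)$ on $\mathcal B$. By \eqref{e:p}, the oscillation of $p$ on each sphere is $\tO(\delta)$. Hence $\mathsf Sp-p=\tO(\delta(\one_{\mathcal A}+\epsilon))$ on $\mathcal B$, and $\|\mathsf Sp-p\|_G^2=\tO(\epsilon\delta^2)$.

Next, $|\mathsf Se'|\le|e|\one_{\mathcal A^c}+\tO(\omega)$. On $\mathcal A^c$ we have $1/\phi(y_i)\le K/\epsilon$, so $e=\tO(\omega/\epsilon)$ there. Since $\int|e|\,dG\le\|e\|_*$, it follows that $\|\mathsf Se'\|_G^2=\tO(\omega^2/\epsilon)$.

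Finally, $\|\mathsf S\xi'\|_G\le\|\xi'\|_G$ and $p\ge1/2$ on $\mathcal B$. Therefore
\[
\mathsf h^2\big((\mathsf{SE}\varphi)G,\ pG\big)\le2\|\mathsf{SE}\varphi-p\|_G^2=\tO(\epsilon\delta^2+\epsilon^2\eta^2+\omega^2/\epsilon).
\]
Restoring the negligible masses gives the same bound for $\mathsf h^2(Q\mathsf{ES},P)$.

\medskip\noindent\emph{The whole sample.} Condition on the even observations. By Lemma \ref{l:pilot}, outside an event of negligible probability all pilots of the odd blocks have the accuracy assumed above. These blocks are conditionally independent, and there are fewer than $n$ of them. So the joint law of the transformed odd observations and the untouched even observations is within \eqref{e:key} of
\[
\bigotimes_{i\text{ odd}}\mathcal N(0,c_i)\ \otimes\ \bigotimes_{i\text{ even}}(q_i+D_i).
\]
The second half of the transformation is a Markov kernel applied to this vector. We may therefore replace the law of the vector by the product law, at the cost \eqref{e:key}. Under the product law, the same argument applies with the parities exchanged.
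\end{proof}

\begin{proof}[Proof of Theorem \ref{t:known}(i)]
Take $\bar\alpha=\alpha$, and let $\Lambda_i$ be the law of $j_i$ multiplied by a random sign. By Lemma \ref{l:id}(i), Proposition \ref{p:key} applies with $\omega=0$ and gives \eqref{e:rate}. The second exponent in \eqref{e:rate} is negative exactly when $\alpha<2-1/(2H+1)$. If $H\le1/2$, then $\bar H=H$ and the first exponent is negative exactly when $\alpha<4H$. If $H>1/2$, then $\bar H>1/2$ and it is always negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:known}(ii)]
Replacing $X$ by $-X$ if necessary, we assume that the lower bound holds for the positive jumps. Let $\epsilon_1=n^{\alpha/2-1}\ell^{-2}$, and let $\mathcal U$ be the uniform law on $[0,4\ell]$. The L\'evy measure of $j_i$ dominates $A^{-1}n^{\alpha/2-1}y^{-1-\alpha}dy$ on $(0,4\ell]$. Since $\alpha<2$, it dominates $\epsilon_1\mathcal U$ for large $n$. So $j_i$ has the law of $j_i'+j_i''$ with independent summands, where $j'_i$ is compound Poisson with L\'evy measure $\epsilon_1\mathcal U$. Adding the $j_i''$ is a Markov kernel that does not depend on $\sigma$. It is thus enough to prove the claim for the observations $x_i=z_i+j_i'$.

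In each of two cases we choose volatilities indexed by a vector $\theta$ of independent Bernoulli$(1/2)$ variables. We then exhibit an event involving $(\theta,y)$. Its probability tends to one when $y=z$, and tends to zero, uniformly over kernels, when $y$ is the output of a kernel applied to $x$. This implies $\mathfrak d_n(Y)\to1$.

\medskip\noindent\emph{Case 1: $\alpha>4H$.} Here $H<1/2$. Put $\delta_0=n^{-H}/4$ and
\[
\sigma_t^2=1+2\delta_0\theta_i\sin^2(\pi nt),\qquad (i-1)/n\le t\le i/n .
\]
Then $|\sigma_t^2-\sigma_s^2|\le2\pi\delta_0\min\{1,n|t-s|\}\le2|t-s|^H$. So $\sigma\in\Sigma(H,A)$, and $c_i=1+\delta_0\theta_i$. Define $v>0$ by $e^{-v^2/2}=\epsilon_1\ell^{-4}$, so that $v\asymp\sqrt\ell$. Set
\[
\lambda=\frac{\phi_{1+\delta_0}(v)}{\phi(v)},\qquad \psi=\phi_{1+\delta_0}-\lambda\phi,\qquad D=\int\psi_+,\qquad \mu=n\bP(|z_1|>v).
\]
For large $n$ we have $\delta_0\le\lambda-1\le1$. The function $\psi$ is positive exactly on $\{|x|>v\}$, and $\psi\ge\delta_0\phi$ on $\{x^2\ge v^2+4\}$. Also $\mu\asymp ne^{-v^2/2}/v$. Therefore
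\begin{equation}\label{e:signal}
nD\ge K^{-1}\delta_0\mu,\qquad (nD)^2/\mu\ge\ell^{-K}n^{\alpha/2-2H}\to\infty .
\end{equation}
In particular, $\mu$ and $nD$ tend to infinity.

On $[0,\ell]$ we have $\psi\le K\delta_0\ell^2\phi(v)\le K\delta_0\epsilon_1\ell^{-2}$. This also shows that $D=o(\delta_0)$. For $x\in[0,\ell]$,
\[
\psi*\mathcal U(x)=\frac1{4\ell}\int_{x-4\ell}^x\psi\le\frac1{4\ell}\Big(\int_{-3\ell}^0\psi+D\Big)=\frac1{4\ell}\Big(\frac{1-\lambda}2+o(\delta_0)\Big)\le-\frac{\delta_0}{10\ell}.
\]
Hence $\psi+\epsilon_1\psi*\mathcal U\le0$ on $[0,\ell]$. Let $q^{(0)}$ and $q^{(1)}$ be the densities of $x_i$ given $\theta_i=0$ and $\theta_i=1$. Then
\[
q^{(1)}-\lambda q^{(0)}=e^{-\epsilon_1}\sum_{m\ge0}\frac{\epsilon_1^m}{m!}\,\psi*\mathcal U^{*m},
\]
and convolution with $\mathcal U$ does not increase the integral of the positive part. Since $\psi$ is even,
\begin{equation}\label{e:half}
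\int\big(q^{(1)}-\lambda q^{(0)}\big)_+\le\int_{[0,\ell]^c}\psi_++2\epsilon_1D=\big(\tfrac12+o(1)\big)D .
\end{equation}

Let $\chi_i=\theta_i-\lambda(1-\theta_i)$ and $\Psi=\sum_i\chi_i\one_{\{|y_i|>v\}}$. Consider the event
\[
\Omega_n=\big\{\Psi\ge0.4\,nD,\ \ \#\{i:|y_i|>v\}\le2\mu\big\}.
\]
If $y=z$, then $\bE\Psi=nD/2$ and $\Var\Psi\le4\mu$, while the count is binomial with mean $\mu$. So $\bP(\Omega_n)\to1$ by \eqref{e:signal}.

Now let $y$ be the output of a kernel. Given $(x,y)$, the $\theta_i$ are independent, and the law of $\theta_i$ depends on $x_i$ only. The conditional mean of $\Psi$ is thus at most $\sum_i(\bE[\chi_i\mid x_i])_+$. The summands are independent, lie in $[0,1]$, and have mean at most $(\frac14+o(1))D$ by \eqref{e:half}. Their sum is therefore below $0.3\,nD$ with probability tending to one. When the count is at most $2\mu$, the conditional variance of $\Psi$ is at most $8\mu$. Chebyshev's inequality and \eqref{e:signal} give $\bP(\Omega_n)\to0$, uniformly over kernels.

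\medskip\noindent\emph{Case 2: $2-1/(2H+1)<\alpha\le4H$.} Here $H>1/4$. Put $\epsilon_2=\epsilon_1/3$. For $|z|\le\ell$, the law of $z+j_i'$ dominates $\epsilon_2$ times the uniform law on $[\ell,3\ell]$, which does not depend on $z$. Consider the experiment in which each $z_i$ is independently erased with probability $\epsilon_2$ and is otherwise observed exactly. From it one can simulate $(z_i+j_i')_{i\le n}$ with negligible error. Indeed, at an erased index draw from that uniform law, and at any other index with $|z_i|\le\ell$ draw from the normalized remainder of the law of $z_i+j_i'$ given $z_i$. We may therefore let $x$ denote the erased sample.

Let $N=\lceil n^{2H/(2H+1)}\rceil$ and $m=\lfloor n/N\rfloor$. The assumptions of this case give
\begin{equation}\label{e:case2}
\sqrt m\,\epsilon_2\to\infty,\qquad N\epsilon_2\to\infty .
\end{equation}
Take a nonzero smooth $B\ge0$ with compact support in $(0,1)$, and set
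\[
\sigma_t^2=1+N^{-1/2}\sum_{l=1}^m\theta_l\,B(nt/N-l+1).
\]
Since $N^{-1/2}\le(N/n)^H$, we have $\sigma\in\Sigma(H,A)$ once $B$ is multiplied by a small constant. The first $mN$ observations form $m$ independent and identically distributed groups, and the others carry no information on $\theta$. The variances in group $l$ are $1+\theta_la_i$, $i\le N$, where $0\le a_i\le KN^{-1/2}$ and $\sum_ia_i^2\asymp1$.

In the first group, the log-likelihood ratio of the complete data is
\[
T=T(z)=\sum_{i\le N}T_i,\qquad T_i=\frac{a_iz_i^2}{2(1+a_i)}-\frac12\log(1+a_i),
\]
and $\bE[\theta_1\mid z,x]=F(T)$ with $F(s)=e^s/(1+e^s)$. Let $\mathcal R_0=\bE(\theta_1-F(T))^2$ and $\mathcal R_1=\bE\Var(\theta_1\mid x)$. Then
\[
\mathcal R_1-\mathcal R_0=\bE\Var(F(T)\mid x)\ge\bE\Var(F(T)\mid x,\theta_1).
\]
Given $\theta_1$, the $T_i$ are independent, with means $O(a_i^2)$, variances $\asymp a_i^2$ and fourth central moments $O(a_i^4)$. Let $s^2$ be the sum of the $a_i^2$ over the erased indices. It has mean $\asymp\epsilon_2$ and variance $O(\epsilon_2/N)=o(\epsilon_2^2)$. So with probability at least $1/2$ we have $s^2\asymp\epsilon_2$, and the sum of the $T_i$ over the observed indices is bounded by $K$ in absolute value.

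On this event, let $T'$ and $T''$ be conditionally independent copies, given $(x,\theta_1)$, of the sum over the erased indices. The Paley--Zygmund inequality gives $|T'-T''|\ge s/K$ with conditional probability at least $1/K$. The conditional probability of $|T'|\vee|T''|>1$ is $O(s^2)=o(1)$. As $F'$ is bounded below on compact sets, $\Var(F(T)\mid x,\theta_1)\ge s^2/K$. Hence
\begin{equation}\label{e:gap}
\mathcal R_1-\mathcal R_0\ge\epsilon_2/K .
\end{equation}

Let $y^{(l)}$ be the $l$th group of $y$, and let $\Psi=\sum_l(\theta_l-F(T(y^{(l)})))^2$. If $y=z$, then $\Psi$ has mean $m\mathcal R_0$ and variance at most $m$. If $y$ is the output of a kernel, the $\theta_l$ are independent given $(x,y)$. The conditional variance of $\Psi$ is then at most $m$, and its conditional mean is at least $\sum_l\Var(\theta_l\mid x)$. This last sum has independent terms, mean $m\mathcal R_1$ and variance at most $m$. By \eqref{e:case2} and \eqref{e:gap}, $m(\mathcal R_1-\mathcal R_0)/\sqrt m\to\infty$. Chebyshev's inequality shows that the event $\{\Psi\le m(\mathcal R_0+\mathcal R_1)/2\}$ has the required properties.
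\end{proof}

\begin{proof}[Proof of Theorem \ref{t:unknown}]
All bounds below are uniform in $\sigma$ and $Y$. Let $\vartheta'=[\vartheta]_\zeta$ be the result of applying step (b) to the true parameter. It is independent of the data. The mesh of its fine grid is $\asymp n^{-\alpha/4+3\varsigma}$, so $|\vartheta'-\vartheta|\le Kn^{-\alpha/4+3\varsigma}$. This tends to zero polynomially, because $12\varsigma<\alpha_0$. Since we round upwards, $\gamma_\pm'\ge\gamma_\pm\ge0$.

A uniformly shifted grid of mesh $h$ has a point within distance $d$ of a given number with probability at most $2d/h$. By Lemma \ref{l:est}, $|\widehat\vartheta-\vartheta|=\tO(n^{-\alpha/4+2\varsigma})$ with probability tending to one. Applying this first to the coarse grid and then to the fine grids gives
\[
\bP([\widehat\vartheta]_\zeta\ne\vartheta')\to0.
\]
We may therefore run the transformation with $\vartheta'$, and condition on $\zeta$.

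Since $\alpha'\le\bar\alpha$ for large $n$, Lemma \ref{l:id}(i) gives $\int(j^2\wedge1)\Lambda_i(dj)\le K\epsilon$. By Lemma \ref{l:id}(ii), $\|D_i\|_1+\|D_i\|_\infty\le\omega$ for some $\omega=\tO(n^{\alpha/4-1+3\varsigma})$, and $q_i\ge\ell^{-K}n^{\alpha/2-1}$ on $[-\ell^2,\ell^2]$. The second condition in \eqref{e:miss} follows from $12\varsigma<\alpha_0$. From $\alpha_1+12\varsigma<\bar\alpha<2$ we get $\omega\le n^{-1/2}\le\eta$ and
\[
n\omega^2/\epsilon=\tO\big(n^{(\alpha_1+12\varsigma-\bar\alpha)/2}\big),
\]
which tends to zero polynomially. So do the other two terms in \eqref{e:key}, because $\bar\alpha<\alpha^*(H)$. Proposition \ref{p:key} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:transfer}]
By independence, the distance in question is at most $\bE\|P_{\sigma,Y}\widehat{\mathsf M}_n-P_{\sigma,0}\|_\TV$. The kernel does not depend on $A$, and both classes increase with $A$. By Theorem \ref{t:unknown} the integrand tends to zero almost surely, and dominated convergence applies.
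\end{proof}

\section{Auxiliary results}\label{a:aux}

\begin{lemma}\label{l:pilot}
Suppose that the observations of one parity satisfy the hypotheses of Proposition \ref{p:key}. Outside an event of negligible probability, every pilot computed from them is well defined and satisfies $|\widehat c-c_{i_0}|\le K\ell\eta$.
\end{lemma}

\begin{proof}
This is the usual bound for local polynomials; see \citet[Section 1.6]{tsybakov09}. Let $N=\lceil n^{2H/(2H+1)}\rceil$. Rescale the $N$ equidistant design points to $[0,1]$, which sends $i_0$ into $[-1,2]$. The normalized Gram matrix of the monomials converges to the Hilbert matrix, which is invertible. So the fitted value is a weighted sum of the responses, with weights bounded by $K/N$ that reproduce polynomials of degree $m_H$.

The responses are independent and bounded by $2$, and their means are $e^{-c_i/2}+O(\omega)$. Moreover $c_i=\bar c(i/n)$, where $\bar c(t)=n\int_{t-1/n}^t\sigma_s^2ds$ satisfies the same H\"older bounds on $[1/n,1]$ as $\sigma^2$. Taylor's formula for $e^{-\bar c/2}$ bounds the bias by $K(N/n)^H+K\omega\le K\eta$. By Hoeffding's inequality, the stochastic error exceeds $\ell N^{-1/2}\le\ell\eta$ with negligible probability. A union bound over the blocks and the inequalities $1/A\le c_{i_0}\le A$ finish the proof.
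\end{proof}

\begin{lemma}\label{l:one}
Let $\Lambda$ be a symmetric probability measure with $\int(j^2\wedge1)\Lambda(dj)\le K\epsilon$. Define $w$ and $r$ by \eqref{e:w}, and put $\rho=(1-w+\epsilon)\one_{[-\ell,\ell]}$. Then
\[
0\le\rho\le2,\qquad \int\rho\,\phi\le K\epsilon,\qquad r=\tO(\rho).
\]
Further, let $\theta=\tO(\eta)$, $v=(1-\theta)^{-1}$ and $q=\phi_v*\Lambda$. Apply Step 2 to a variable with density $q+D$, where $\|D\|_1+\|D\|_\infty\le K\omega\le K\eta$ and $|D|\le\ell^{-6}q$ on $[-\ell,\ell]$. The density of the output is at most $\phi$ outside $[-\ell,\ell]$. On $[-\ell,\ell]$ it equals
\[
\phi_v\,\big\{1+\theta r+\tO(\eta^2\rho+\epsilon\eta)+e\big\},\qquad |e|\le K\min\{\ell^{-6},\omega/\phi\}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=\int e^{-j^2/2}\Lambda(dj)\ge1-K\epsilon$ and $\lambda(y,s)=\int e^{(1-s)V}\Lambda(dj)$. Then $q=\phi_v\lambda(\cdot,\theta)$ and $\int\lambda(\cdot,0)\phi=1$. By symmetry, $\lambda(y,0)=\int e^{-j^2/2}\cosh(yj)\Lambda(dj)\ge\kappa$. On $[-\ell,\ell]$ we have $1-w\le(\lambda(\cdot,0)-\kappa)/\kappa$, which gives $\int\rho\phi\le K\epsilon$.

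We claim that, for $|y|\le\ell$, $|s|\le\ell^{-2}$ and $m=1,2$,
\begin{equation}\label{e:deriv}
|\partial_s^m\lambda(y,s)|=\Big|\int V^me^{(1-s)V}\Lambda(dj)\Big|=\tO\big(\epsilon+\lambda(y,0)-\kappa\big).
\end{equation}
For $|j|\le1/\ell$ the integrand is $yj\one_{\{m=1\}}+O(\ell^2j^2)$, and $yj$ integrates to zero. This region contributes $\tO(\epsilon)$.

The region $|j|>1/\ell$ has mass $\tO(\epsilon)$. There the integrand is bounded in absolute value by $K+K\ell^4e^V$, because $V\le\ell^2/2$. From $e^V\ge1+V$ we get $\int_{|j|\le1/\ell}e^Vd\Lambda\ge1-\tO(\epsilon)$. Hence $\int_{|j|>1/\ell}e^Vd\Lambda\le\lambda(y,0)-\kappa+\tO(\epsilon)$, which proves \eqref{e:deriv}.

After multiplication by $w=\kappa/\lambda(\cdot,0)$, the right side of \eqref{e:deriv} becomes $\tO(\rho)$. Since $r=w\,\partial_s\lambda(\cdot,0)$, we have $r=\tO(\rho)$, and Taylor's formula gives
\[
wq/\phi_v=w\lambda(\cdot,\theta)=\kappa+\theta r+\tO(\eta^2\rho)\quad\text{on }[-\ell,\ell].
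\]
On this interval $\phi/\phi_v=1+\tO(\eta)$, and the mass of $\phi_v$ outside it is negligible. So $1-\int wq=1-\kappa+\tO(\epsilon\eta)$, and
\[
\Big(1-\int wq\Big)\frac{\phi}{\phi_v}=1-\kappa+\tO(\epsilon\eta)\quad\text{on }[-\ell,\ell].
\]
The output has density $w(q+D)+(1-\int w(q+D))\phi$. Adding the last two displays yields the assertion, with $e=(wD-\phi\int wD)/\phi_v$. The bounds on $e$ follow from the hypotheses on $D$ and from $wq/\phi_v\le2$.
\end{proof}

\begin{lemma}\label{l:id}
Write $\epsilon_\alpha=n^{\alpha/2-1}$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:jumps}(i), $\bE(j_i^2\wedge1)\le K\epsilon_\alpha$, uniformly for $\alpha$ in compact subsets of $(0,2)$.
\item[(ii)] Let Assumption \ref{as:stable} hold, and let $|\vartheta'-\vartheta|\le1/\ell$ with $\gamma'_\pm\ge0$. Let $\Lambda$ be the working law defined from $\vartheta'$ as in step (c), and let $q_i=\phi_{c_i}*\Lambda$. Write $q_i+D_i$ for the density of $x_i$ multiplied by a random sign. Then
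\[
\|D_i\|_1+\|D_i\|_\infty=\tO\big(n^{\alpha/4-1}+\epsilon_\alpha|\vartheta'-\vartheta|\big),\qquad q_i\ge\ell^{-K}\epsilon_\alpha\ \text{ on }[-\ell^2,\ell^2].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The variable $j_i$ is infinitely divisible. Let $\bar b$ and $\bar\nu$ be the averages of $b_t$ and $\nu_t$ over the $i$th interval. The L\'evy measure $\mathsf n$ of $j_i$ is the image of $\bar\nu/n$ under $x\mapsto\sqrt nx$, and its drift is
\[
\mathsf b=n^{-1/2}\Big(\bar b-\int_{n^{-1/2}<|x|\le1}x\,\bar\nu(dx)\Big).
\]
Integrating the tail bound gives
\begin{equation}\label{e:char}
\int(y^2\wedge1)\,\mathsf n(dy)\le K\epsilon_\alpha,\qquad |\mathsf b|\le K\ell(n^{-1/2}+\epsilon_\alpha).
\end{equation}
By the L\'evy--It\^o decomposition, $\bE(j_i^2\wedge1)\le\int(y^2\wedge1)\mathsf n(dy)+\mathsf b^2\le K\epsilon_\alpha$.

(ii) Let $(\mathsf b_1,\mathsf n_1)$ be the characteristics of $j_i$, and let $(\mathsf b_0,\mathsf n_0)$ be those of the working law before the sign is randomized. Thus $\mathsf n_0=\epsilon_{\alpha'}\nu^{\vartheta'}$ and $\epsilon_{\alpha'}\asymp\epsilon_\alpha$. Both pairs satisfy \eqref{e:char}. Put $d=|\vartheta'-\vartheta|$. Differentiating the stable characteristics in $\vartheta$, and using $\alpha/2<1$ for the remainder $\nu_t-\nu^\vartheta$, we obtain
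\begin{equation}\label{e:chardiff}
\int(y^2\wedge1)\,|\mathsf n_1-\mathsf n_0|(dy)=\tO(n^{\alpha/4-1}+\epsilon_\alpha d),\qquad |\mathsf b_1-\mathsf b_0|=\tO(n^{-1/2}+\epsilon_\alpha d).
\end{equation}
Let $\mu_s$, $0\le s\le1$, be the infinitely divisible law with linearly interpolated characteristics. Differentiating its Fourier transform in $s$ shows that, for any Schwartz function $\psi$,
\begin{equation}\label{e:duhamel}
\psi*\mu_1-\psi*\mu_0=\int_0^1\mu_s*\big\{-(\mathsf b_1-\mathsf b_0)\psi'+\chi\big\}\,ds,
\end{equation}
where
\[
\chi(x)=\int\{\psi(x-y)-\psi(x)+y\one_{\{|y|\le1\}}\psi'(x)\}\,(\mathsf n_1-\mathsf n_0)(dy).
\]
In the norm $\|\cdot\|=\|\cdot\|_1+\|\cdot\|_\infty$, the function $\chi$ is bounded by a constant, depending on $\psi$, times the first quantity in \eqref{e:chardiff}.

Now $D_i$ is the even part of \eqref{e:duhamel} with $\psi=\phi_{c_i}$. Since $\phi_{c_i}'$ is odd, the even part of $\mu_s*\phi'_{c_i}$ has norm at most $\|\mu_s*\phi_{c_i}'-\phi_{c_i}'\|$. This is $\tO(n^{-1/2}+\epsilon_\alpha)$, by \eqref{e:char} and the same identity applied between the point mass at zero and $\mu_s$. Hence
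\[
\|D_i\|=\tO\big(n^{\alpha/4-1}+\epsilon_\alpha d+(n^{-1/2}+\epsilon_\alpha d)(n^{-1/2}+\epsilon_\alpha)\big).
\]
As $n^{-1/2}\epsilon_\alpha\le n^{\alpha/4-1}$, this proves the first bound.

For the second, let $|x|\le\ell^2$. With probability at least $\ell^{-K}\epsilon_\alpha$, the variable with law $\mu_0$ contains exactly one jump of modulus above one, and this modulus lies in $[|x|+1,|x|+2]$. Independently, its remaining part lies in $[-1,1]$ with probability at least $1/2$. So $\Lambda([x-3,x+3])\ge\ell^{-K}\epsilon_\alpha$, and the bound on $q_i(x)$ follows.
\end{proof}

\begin{lemma}\label{l:est}
Under Assumption \ref{as:stable}, $|\widehat\vartheta-\vartheta|=\tO(n^{-\alpha/4+2\varsigma})$ with probability at least $1-K\ell^{-2}$, uniformly in $\sigma\in\Sigma(H,A)$ and $Y$.
\end{lemma}

\begin{proof}
Only boundedly many values of $l$ are used. Fix one, and put $v=2^lu$ and $f_\pm(y)=f(\pm y)$. The law of $x_i/v$ is the law at time one of a L\'evy process with generator
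\[
\mathcal G=\frac{c_i}{2v^2}\,\partial^2+\epsilon_\alpha v^{-\alpha}\mathcal L+\mathsf b\,\partial+\mathcal L' .
\]
Here $\mathcal L$ is the jump operator of $\nu^\vartheta$. We compensate it on $\{|y|\le1\}$ if $\alpha\le4/3$ and on the whole line if $\alpha>4/3$. It depends neither on $i$ nor on $v$. The operator $\mathcal L'$ is the jump operator of the rescaled signed remainder, compensated on $\{|y|\le1\}$.

If $\alpha\le4/3$, then $\mathsf b=\tO(n^{-1/2}+\epsilon_\alpha)$, as in \eqref{e:char}. If $\alpha>4/3$, the fully compensated stable part scales exactly, and $\mathsf b=O(n^{-1/2})$. In both cases $\mathsf b=\tO(n^{-\alpha/4})$.

The four terms of $\mathcal G$ commute and map $C_b^{m+2}$ boundedly into $C_b^m$ for each $m$. The norm of $\mathcal L'$ is $O(n^{\alpha/4-1})$, and each of the four norms is $O(n^{-\varsigma})$. Taylor's formula for the semigroup gives
\[
\bE f_\pm(x_i/v)=\sum_{m=0}^M\frac{\mathcal G^mf_\pm(0)}{m!}+O(n^{-1}).
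\]
Expand the powers of $\mathcal G$. The purely differential terms vanish, because $f_\pm=0$ near the origin. The terms containing $\mathcal L'$ are $O(n^{\alpha/4-1})$. The terms containing both $\mathsf b\,\partial$ and $\mathcal L$ are $\tO(n^{-\alpha/4}\epsilon_\alpha)=\tO(n^{\alpha/4-1})$.

We sum over $i$ and note that $\Var N_l^\pm\le K\,\bE N_l^\pm\le Kn^{\alpha/2}$. By Chebyshev's inequality, with probability at least $1-K\ell^{-2}$ we have, for all the relevant $l$,
\begin{equation}\label{e:expansion}
N_l^\pm=\sum_{\substack{p\ge1,\ q\ge0\\ p+q\le M}}B^\pm_{pq}\,2^{-l(p\alpha+2q)}+\tO(n^{\alpha/4}).
\end{equation}
The coefficients do not depend on $l$. With $B=n^{\alpha/2}u^{-\alpha}$, they satisfy $B_{10}^\pm=B\gamma_\pm I(\alpha)$ and $B^\pm_{pq}=O(Bn^{-\varsigma})$ for $p+q\ge2$. The error in \eqref{e:expansion} is $\tO(B\tau)$, where $\tau=n^{-\alpha/4+2\varsigma}$.

We work on this event. The polynomial $\Pi_\alpha$ vanishes at $2^{-p\alpha-2q}$ whenever $2\le p+q\le M$. So $\Pi_\beta$ is $O(|\beta-\alpha|)$ at these points, and for $s=0,1$,
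\begin{equation}\label{e:filtered}
\sum_l\pi_l(\beta)N^\pm_{l+s}=B\Big\{2^{-s\alpha}\gamma_\pm I(\alpha)\Pi_\beta(2^{-\alpha})+O(n^{-\varsigma}|\beta-\alpha|)+\tO(\tau)\Big\}.
\end{equation}
For $p\ge1$ and $p+q\ge2$ we have $p\alpha+2q\ge2\alpha$. Hence $\Pi_\beta(2^{-\alpha})\ge1/K$ when $|\beta-\alpha|$ is below a small constant. Adding the two signs and using $\gamma_++\gamma_-\ge1/A$, we obtain for such $\beta$
\[
|\Phi_n(\beta)-\alpha|\le Kn^{-\varsigma}|\beta-\alpha|+\tO(\tau).
\]
By \eqref{e:expansion}, the starting value is within $O(n^{-\varsigma})+\tO(\tau)$ of $\alpha$. All iterates are therefore well defined, and $|\widehat\alpha-\alpha|=\tO(\tau)$ after $\lceil\ell\rceil$ steps. Finally, $n^{\widehat\alpha/2}u^{-\widehat\alpha}=B(1+\tO(\tau))$. So \eqref{e:filtered} with $\beta=\widehat\alpha$ and $s=0$ gives $|\widehat\gamma_\pm-\gamma_\pm|=\tO(\tau)$.
\end{proof}

\end{document}
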